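\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\Alg}{\mathbb{A}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\vp}{\varphi}
\newcommand{\pair}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{Unbounded-time CLL Model Checking for Tame Continuous-time Markov Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Unbounded-time CLL Model Checking for Tame CTMCs}
\institute{}
\maketitle

\begin{abstract}
Guan and Yu introduced continuous linear-time logic (CLL) for the distribution execution of a continuous-time Markov chain (CTMC). They showed that its model-checking problem is decidable subject to Schanuel's conjecture. All time intervals in their logic are bounded. Under the same conjecture, this paper proves decidability with unbounded intervals and arbitrary nesting, on a class of instances that we call tame. The class contains every bounded formula over every CTMC. It also contains every formula over a CTMC that has at most five states, or has commensurable frequencies, or has a separated spectrum. In each dimension, the last condition holds for a density-one set of integer rate matrices. For the last two families, no conjecture is needed to replace a formula by a bounded one that is equivalent on the execution, or to decide whether a formula holds at arbitrarily late times. By contrast, an algorithm for all seven-state CTMCs with algebraic rates would compute the Lagrange constants of real algebraic numbers.
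\end{abstract}

\section{Introduction}
\emph{Continuous-time Markov chains (CTMCs)} are a standard model in performance and dependability analysis. Their verification usually concerns the probability of a set of state paths, as in \emph{continuous stochastic logic}~\cite{aziz,baier}. Another approach, taken for discrete time in~\cite{agrawal}, follows the single curve $t\mapsto\mu_t$ of transient distributions.

For this approach, Guan and Yu~\cite{GY} introduced \emph{continuous linear-time logic (CLL)}. Its atomic proposition $\pair{s}{\cI}$ says that the probability of state $s$ lies in the interval $\cI$. Their main theorem states that CLL model checking is decidable if Schanuel's conjecture holds. Xu et al.~\cite{xu} extended it to nested formulas and to quantum CTMCs. In both papers every time interval is bounded, so a formula sees only an initial segment of the execution.

In this paper, we remove the time bound for a large class of chains, while allowing arbitrary nesting. The resulting logic contains future \emph{metric temporal logic (MTL)}~\cite{koymans}. For instance, the response property ``whenever the probability of $s_0$ exceeds $1/3$, that of $s_1$ does so within two time units'' is written
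\[
\Box^{[0,\infty)}\bigl(\pair{s_0}{(1/3,1]}\rightarrow\Diamond^{[0,2]}\pair{s_1}{(1/3,1]}\bigr).
\]

Since $\mu_t$ converges, an atomic proposition has an eventually constant truth value unless one of its thresholds equals the limiting probability. The whole difficulty lies in that case, which arises whenever one asks if a state is more likely than it is in equilibrium. The probability may then cross the threshold infinitely often. The crossings of different states may have incommensurable periods, and two crossings may be exponentially close. A formula can observe their order and compare their distance with a rational number. Hence neither numerical approximation nor the dominant terms alone determine the answer.

We handle this through the finite \emph{type} of a time window, which records all that a bounded formula can observe in it. For \emph{tame} instances (Definitions~\ref{def:tame} and~\ref{def:instance}), we show that a bounded formula that holds after a computable time keeps recurring with computably bounded gaps. Every unbounded interval can then be cut off, working from the inside of the formula outwards. The main tool is Baker's theorem, which separates crossings whose dominant terms disagree. When the dominant terms agree, we cancel them and apply the theorem again to what remains.

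The contributions are the following.
\begin{itemize}
\item \emph{Proving}, subject to Schanuel's conjecture, that unbounded and nested CLL is decidable on tame instances (Theorem~\ref{thm:main}). These include all instances of~\cite{GY}. They also include all formulas over chains with at most five states, and over a density-one set of chains with integer rates in each dimension (Corollary~\ref{cor:chains}).
\item \emph{Giving}, for the subclass of strongly tame instances, an unconditional reduction to bounded formulas and an unconditional algorithm for formulas $\Box\Diamond\vp$ and $\Diamond\Box\vp$. This subclass still covers the density-one set.
\item \emph{Locating} the Diophantine obstacle of Chonev, Ouaknine and Worrell~\cite{COW23} at seven states, for algebraic rates (Proposition~\ref{prop:hard}).
\end{itemize}

\textbf{Organization of this paper.} Section~\ref{sec:pre} collects the number theory we use. Sections~\ref{sec:ctmc} and~\ref{sec:logic} define the models and the logic. Section~\ref{sec:mc} proves the main theorem from a sequence of lemmas. Section~\ref{sec:case} gives a case study and the seven-state obstacle. Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:concl} lists what remains open.

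\section{Preliminaries}\label{sec:pre}
We write $\Alg$ for the field of algebraic numbers. Arithmetic in $\Alg$ is effective, and so are factoring polynomials over $\Alg$ and finding the $\Q$-linear relations among given algebraic numbers. We also use effective quantifier elimination for the ordered field of reals~\cite{tarski}.

A \emph{polynomial-exponential function (PEF)} is a finite sum of \emph{terms} $c\,t^je^{\lambda t}$, with $c,\lambda\in\Alg$, $c\neq0$, and distinct pairs $(j,\lambda)$. The numbers $\lambda$ are its \emph{exponents}, and the numbers $|\im\lambda|$ are its \emph{frequencies}. A PEF is \emph{real} if it takes real values on $\R$.

The next three theorems can be found in~\cite[Chapters 1--3]{baker}.
\begin{theorem}[Lindemann--Weierstrass]\label{thm:LW}
The numbers $e^{\alpha}$, $\alpha\in\Alg$, are linearly independent over $\Alg$. In particular, $e^\alpha\notin\Alg$ for nonzero $\alpha\in\Alg$.
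\end{theorem}

\begin{theorem}[Gelfond--Schneider]\label{thm:GS}
Let $\omega,\omega'\in\Alg$ and $\xi\in\R$ be nonzero. If $e^{i\omega\xi}$ and $e^{i\omega'\xi}$ are both algebraic, then $\omega/\omega'\in\Q$.
\end{theorem}

\begin{theorem}[Baker]\label{thm:baker}
Given logarithms $\ell_1,\dots,\ell_n$ of nonzero algebraic numbers and an integer $D$, one can compute $C$ with the following property. Let $\beta_0,\dots,\beta_n\in\Alg$ have degree at most $D$ and height at most $B$, where $B\ge2$, and put $\Lambda=\beta_0+\sum_j\beta_j\ell_j$. Then either $|\Lambda|>B^{-C}$ or $\Lambda=\beta_0=0$.
\end{theorem}
Here the height is the largest absolute value of a coefficient of the minimal polynomial over $\Z$. The theorem allows us to compute the sign of any real number of the form $\Lambda$.

\begin{theorem}[Kronecker]\label{thm:kron}
Let $b\in\R^q$ have algebraic, $\Q$-linearly independent coordinates. Given a rational $\eta>0$, one can compute $L$ such that, for every $u$, the set $\{tb:u\le t\le u+L\}$ comes closer than $\eta$ to every point of $\R^q/2\pi\Z^q$.
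\end{theorem}
This form follows from the classical density statement~\cite[Chapter 23]{HW}. One searches for finitely many rational times $t\geq 0$ whose images approximate all points of a fine grid, and then translates by $ub$.

\begin{conjecture}[Schanuel]
If $z_1,\dots,z_n\in\mathbb{C}$ are $\Q$-linearly independent, then $\Q(z_1,\dots,z_n,e^{z_1},\dots,e^{z_n})$ has transcendence degree at least $n$.
\end{conjecture}
Lawton~\cite[Remark 1]{lawton} reports that OpenAI announced a proof of this conjecture in December 2026, and that it has not yet been peer reviewed. We have not examined that proof, and we state the conjecture as a hypothesis wherever we use it. If the proof is confirmed, all our results are unconditional.

\section{Distribution Executions of CTMCs}\label{sec:ctmc}
\begin{definition}
A CTMC is a pair $(S,Q)$, where $S$ is a set of $d$ states and $Q$ is a $d\times d$ matrix with nonnegative off-diagonal entries and zero column sums. Its \emph{execution} from an initial distribution $\mu$ is $\mu_t=e^{Qt}\mu$, $t\ge0$.
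\end{definition}
We allow the entries of $Q$ and $\mu$, and all probability thresholds, to be real algebraic numbers. This includes the rational inputs of~\cite{GY}.

A \emph{threshold function} is a function $f(t)=\mu_t(s)-c$, where $s$ is a state and $c$ is a threshold. By the Jordan decomposition, it is a computable real PEF whose exponents are eigenvalues of $Q$. By Gershgorin's theorem, every nonzero eigenvalue has negative real part. As $\mu_t$ is bounded, it therefore has a limit $\mu_\infty$.

\begin{definition}
Let $f$ be a real PEF.
\begin{itemize}
\item $f$ is \emph{settling} if $f=0$, or if exactly one of its terms maximizes $(\re\lambda,j)$ in the lexicographic order. Otherwise $f$ is \emph{critical}.
\item The \emph{leading part} $f^\sharp$ is the sum of the terms that maximize $\re\lambda$.
\item $f$ is \emph{sinusoidal} if $f^\sharp=ce^{\lambda t}+\bar ce^{\bar\lambda t}$ with a constant $c\ne0$ and $\im\lambda>0$.
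\end{itemize}
\end{definition}
The dominant term of a nonzero settling function is real, and the other terms are smaller by an explicit factor $O(1/t)$. So we can compute its eventual sign, and a time from which it has that sign. A threshold function can be critical only if $c=\mu_\infty(s)$.

\begin{definition}\label{def:tame}
A finite set $\cC$ of critical functions is \emph{tame} if it satisfies one of the following conditions. It is \emph{strongly tame} if it satisfies \textup{(T1)} or \textup{(T2)}.
\begin{description}
\item[(T1)] All frequencies of members of $\cC$ are rational multiples of one number.
\item[(T2)] The following three statements hold.
\begin{itemize}
\item Every member of $\cC$ is sinusoidal.
\item If $f,g\in\cC$ and $g^\sharp=\kappa f^\sharp$ for a constant $\kappa$, then the \emph{residual} $g-\kappa f$ is settling or sinusoidal.
\item Among the members of $\cC$ and the sinusoidal residuals, any two leading parts with a common positive zero are proportional.
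\end{itemize}
\item[(T3)] All frequencies lie in a $\Q$-vector space of dimension two, and every $f\in\cC$ equals $f^\sharp$ and has only terms with $j=0$.
\end{description}
\end{definition}
Condition (T1) allows arbitrary Jordan blocks, and (T2) allows any number of independent frequencies. The empty set satisfies (T1).

All three conditions are decidable. Only the last clause of (T2) needs comment. If two sinusoidal leading parts have incommensurable frequencies, Theorem~\ref{thm:GS} excludes a common positive zero. Otherwise, up to positive factors, both are Laurent polynomials in a single $e^{i\omega t}$, and we test for a common root on the unit circle.

\section{Continuous Linear-time Logic without Time Bounds}\label{sec:logic}
\begin{definition}
The formulas of \emph{unbounded CLL} are given by
\[
\vp::=\mathbf{true}\mid\pair{s}{\cI}\mid\neg\vp\mid\vp_1\land\vp_2\mid\vp_1U^{\cT}\vp_2 .
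\]
Here $s\in S$, and $\cI\subseteq[0,1]$ is an interval with algebraic endpoints. The interval $\cT\subseteq[0,\infty)$ is nonempty, and its endpoints are rational or infinite. A formula is \emph{bounded} if all its intervals $\cT$ are bounded.
\end{definition}
Fix an execution. The Boolean connectives have their usual meaning, and
\begin{itemize}
\item[(1)] $\pair{s}{\cI}$ holds at $t$ iff $\mu_t(s)\in\cI$;
\item[(2)] $\vp_1U^{\cT}\vp_2$ holds at $t$ iff there is a \emph{witness} $\tau\in\cT$ such that $\vp_2$ holds at $t+\tau$, and $\vp_1$ holds at $t+\tau'$ for all $\tau'\in\cT\cap[0,\tau)$.
\end{itemize}
We put $\Diamond^{\cT}\vp=\mathbf{true}\,U^{\cT}\vp$ and $\Box^{\cT}\vp=\neg\Diamond^{\cT}\neg\vp$, and we omit $\cT$ when it is $[0,\infty)$.

Clause (2) is the semantics of~\cite{GY}, whose path formulas are Boolean combinations of bounded, right-nested until formulas. The until of MTL also requires $\vp_1$ on the part $\cT^-$ of $[0,\infty)$ that precedes $\cT$. It is expressed by adding the conjunct $\Box^{\cT^-}\vp_1$ when $\cT^-\ne\emptyset$.

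For a formula $\vp$, let $F(\vp)$ be the tuple of threshold functions $\mu_t(s)-\inf\cI$ and $\mu_t(s)-\sup\cI$ of its atoms. Let $\cC(\vp)$ be the set of critical functions among them. Each atom is a condition on the signs of these functions. We may therefore interpret $\vp$ over any tuple of real functions of the same length.

\section{Unbounded CLL Model Checking}\label{sec:mc}
\begin{problem}\label{prob:mc}
Given a CTMC, an initial distribution and a formula $\vp$ of unbounded CLL, decide whether $\vp$ holds at time $0$.
\end{problem}

\begin{definition}\label{def:instance}
An instance of Problem~\ref{prob:mc} is \emph{(strongly) tame} if $\cC(\vp_2)$ is (strongly) tame for every subformula $\vp_1U^{\cT}\vp_2$ with $\cT$ unbounded. A CTMC is \emph{(strongly) tame} if all instances over it are.
\end{definition}

\begin{theorem}\label{thm:main}
\begin{enumerate}
\item If Schanuel's conjecture holds, Problem~\ref{prob:mc} is decidable for tame instances.
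\item Unconditionally, from a strongly tame instance one can compute a bounded formula that holds at exactly the same times of the execution as the given formula.
\item Unconditionally, Problem~\ref{prob:mc} is decidable for strongly tame instances whose formula has the form $\Box\Diamond\vp$ or $\Diamond\Box\vp$.
\end{enumerate}
\end{theorem}
An instance with a bounded formula is vacuously tame, so part 1 contains the main theorem of~\cite{GY}. For the following chains it applies to every initial distribution and every formula.

\begin{corollary}\label{cor:chains}
A CTMC is strongly tame in cases \textup{(a)} and \textup{(b)} below, and tame in case \textup{(c)}. Hence, under Schanuel's conjecture, Problem~\ref{prob:mc} is decidable in all three cases.
\begin{itemize}
\item[(a)] The imaginary parts of the eigenvalues of $Q$ are rational multiples of one number.
\item[(b)] The spectrum is \emph{separated}. This means that every non-real eigenvalue $\lambda$ is a simple root of the minimal polynomial of $Q$, and that every eigenvalue $\lambda'\notin\{\lambda,\bar\lambda\}$ satisfies $\re\lambda'\ne\re\lambda$ and $\im\lambda'/\im\lambda\notin\Q\setminus\{0\}$.
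\item[(c)] There are at most five states.
\end{itemize}
For fixed $d$, condition \textup{(b)} holds for all but a fraction $O(N^{-1/2}\log N)$ of the $d$-state CTMCs with integer rates in $[0,N]$.
\end{corollary}

We now state the lemmas behind Theorem~\ref{thm:main} and then deduce it. All other proofs are in Appendix~\ref{app}.

Multiplying all time endpoints by a common denominator, and dividing $Q$ by it, preserves both truth and tameness. So we assume that \emph{all finite time endpoints are integers}. The \emph{depth} $H(\psi)$ of a bounded formula is $0$ for atoms and $\mathbf{true}$, and is the maximum over the operands for Boolean connectives. For until formulas,
\[
H(\psi_1U^{\cT}\psi_2)=\sup\cT+\max\{H(\psi_1),H(\psi_2)\}.
\]
We say that $\psi$ \emph{occurs in} an interval $J$ if it holds at some $t$ with $[t,t+H(\psi)]\subseteq J$.

The first step is to describe what a bounded formula can see. The description adapts the region equivalence of timed automata~\cite{AD}.

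\begin{definition}
Let $F$ be a tuple of real analytic functions, and $J$ a compact interval of positive length. The \emph{marked points} $z_0<\dots<z_p$ are the endpoints of $J$ and the zeros in $J$ of the nonzero members of $F$. The \emph{type} of $(F,J)$ consists of
\begin{itemize}
\item the signs of the members of $F$ at each $z_a$ and on each $(z_a,z_{a+1})$;
\item the signs of $z_a-z_{a'}-r$ for all $a,a'$ and all $r\in\Z$.
\end{itemize}
\end{definition}
A type is a finite object, since the second item only records the floor and the ceiling of each $z_a-z_{a'}$. When $F$ is clear, we speak of the type of $J$.

\begin{lemma}\label{lem:type}
Let $\psi$ be bounded, and let $J$ have length at least $H(\psi)$. Whether $\psi$ occurs in $J$, and whether $\psi$ holds at $\min J$, depend only on the type of $(F,J)$. Both can be decided from the type.
\end{lemma}

Together with the next lemma, this recovers the bounded case treated in~\cite{GY,xu}. We include a proof because comparing a zero of $f$ with a shifted zero of $g$ involves $g(t+r)$, whose coefficients need not be algebraic.

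\begin{lemma}\label{lem:bounded}
If Schanuel's conjecture holds, one can compute the type of $(F,[0,H])$ for every tuple $F$ of real PEFs and every integer $H\ge1$.
\end{lemma}

We turn to the behaviour at large times.

\begin{definition}
A \emph{recurrence pair} for a formula $\psi$ is a pair of positive integers $(T,L)$ with the following property. If $\psi$ holds at some $t\ge T$, then it holds somewhere in every interval $[u,u+L]$ with $u\ge T$.

An \emph{$H$-catalogue} for $F$ consists of positive integers $T,L$ and a finite set $\cY$ of types such that
\begin{itemize}
\item every interval $[t,t+H]$ with $t\ge T$ lies in an interval whose type is in $\cY$;
\item every interval $[u,u+L]$ with $u\ge T$ contains an interval of each type in $\cY$.
\end{itemize}
\end{definition}

The following three lemmas are the core of the paper. The first two use no conjecture.

\begin{lemma}\label{lem:T1}
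Let $F$ be a tuple of real PEFs whose critical members satisfy \textup{(T1)}. For every $H$, one can compute an $H$-catalogue for $F$.
\end{lemma}

\begin{lemma}\label{lem:T2}
Let $F$ be a tuple of real PEFs whose critical members satisfy \textup{(T2)}. For every $H$, one can compute an $H$-catalogue for $F$.
\end{lemma}

\begin{lemma}\label{lem:T3}
If Schanuel's conjecture holds, one can compute a recurrence pair for every bounded formula $\psi$ such that $\cC(\psi)$ satisfies \textup{(T3)}.
\end{lemma}

We can now prove Theorem~\ref{thm:main}.

\begin{proof}
Let $\psi$ be bounded, and let $(T,L,\cY)$ be an $H(\psi)$-catalogue for $F(\psi)$. By Lemma~\ref{lem:type}, the following statements are equivalent:
\begin{itemize}
\item[(i)] $\psi$ holds at some $t\ge T$;
\item[(ii)] $\psi$ occurs in the intervals of some type in $\cY$;
\item[(iii)] $\psi$ holds somewhere in every $[u,u+L]$ with $u\ge T$.
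\end{itemize}
In particular, $(T,L)$ is a recurrence pair. So Lemmas~\ref{lem:T1}--\ref{lem:T3} provide a recurrence pair whenever $\cC(\psi)$ is tame. They do so unconditionally when it is strongly tame.

If the input formula is not bounded, choose a subformula $\psi_1U^{\cT}\psi_2$ with $\cT$ unbounded and $\psi_1,\psi_2$ bounded. Compute a recurrence pair $(T,L)$ for $\psi_2$, and put
\[
a=\inf\cT,\qquad \cT'=\cT\cap[0,a+T+L+1].
\]
We claim that $\psi_1U^{\cT}\psi_2$ and $\psi_1U^{\cT'}\psi_2$ hold at the same times $t\ge0$.

A number in $\cT'$ is a witness for one of them exactly when it is a witness for the other. Suppose that the first formula has a witness $\tau\notin\cT'$. Then $\psi_2$ holds at $t+\tau\ge T$. It therefore holds at $t+\tau'$ for some $\tau'\in[a+T+1,a+T+L+1]\subseteq\cT'$. Since $\tau'<\tau$, the requirement on $\psi_1$ is met, and $\tau'$ is a witness. This proves the claim.

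Replacing $\cT$ by $\cT'$ does not change the atoms of any subformula, so it preserves (strong) tameness. Repeating the step yields a bounded formula $\psi$ that holds at the same times as the input. This proves part 2.

For part 1, compute the type of $(F(\psi),[0,H(\psi)+1])$ by Lemma~\ref{lem:bounded}, and apply Lemma~\ref{lem:type}.

For part 3, it is enough to treat $\Box\Diamond\vp$, since $\Diamond\Box\vp$ is equivalent to $\neg\Box\Diamond\neg\vp$. Replace $\vp$ by a bounded formula $\psi$ as in part 2. The set $\cC(\psi)=\cC(\vp)$ is strongly tame, so we can compute a catalogue. Now $\Box\Diamond\vp$ holds iff $\psi$ holds at arbitrarily late times. This is equivalent to (ii), which is decidable by Lemma~\ref{lem:type}.
\qed
\end{proof}

\section{A Case Study and an Obstacle}\label{sec:case}
We build both examples with a standard embedding of linear systems into CTMCs; see~\cite{vahanwala} for a general treatment.

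\begin{lemma}\label{lem:embed}
Let $v'=Av$ in $\R^{d-1}$, with $A$ and $v(0)$ algebraic. One can compute a $d$-state CTMC, an initial distribution, and rationals $\varepsilon,\gamma>0$ such that
\[
\mu_t(s_j)=1/d+\varepsilon e^{-d\gamma t}v_j(t)\qquad(1\le j<d).
\]
If $A$ and $v(0)$ are rational, so are $Q$ and $\mu$.
\end{lemma}

First, consider the functions
\[
v_1=e^{-t}\sin t,\quad v_2=v_1+\frac{e^{-2t}\sin\sqrt2t}{\sqrt2},\quad v_3=e^{-t}\cos t,\quad v_4=e^{-2t}\cos\sqrt2t .
\]
They solve a rational linear system, and so give a rational five-state chain. Put $\Phi_1=\pair{s_1}{[1/5,1/5]}$ and $\Phi_2=\pair{s_2}{(1/5,1]}$. We check
\[
\vp_c=\Box^{(0,\infty)}\bigl(\Phi_1\rightarrow\Diamond^{[0,c]}(\Phi_1\land\Phi_2)\bigr).
\]

The two critical functions have the same leading part, so the leading parts alone would suggest that $\Phi_1\land\Phi_2$ never holds. In fact (T2) applies, and the residual decides. The atom $\Phi_1$ holds at the times $n\pi$. At such a time, $\Phi_2$ holds iff the fractional part of $n/\sqrt2$ lies in $(0,1/2)$. This pattern is not eventually periodic.

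Each step lowers the fractional part by $1-1/\sqrt2\approx0.293$ modulo $1$. So it reaches $(0,1/2)$ within two steps, and $n=4$ needs both. Hence $\vp_c$ holds iff $c\ge2\pi$. For example, $\vp_7$ holds, whereas $\vp_6$ is first violated at time $4\pi$.

Second, we show what an algorithm without the tameness assumption would have to achieve. The \emph{Lagrange constant} of a real number $\alpha$ is $\mathcal{L}(\alpha)=\liminf_{m\to\infty}m\|m\alpha\|$, where $\|\cdot\|$ denotes the distance to the nearest integer. Computing it for algebraic $\alpha$ is the obstacle identified in~\cite{COW23}, and we know of no algorithm for it. The next statement adapts the reduction given there.

\begin{proposition}\label{prop:hard}
Suppose that Problem~\ref{prob:mc} is decidable for seven-state CTMCs with algebraic data and formulas $\Box\Diamond\Phi$, where $\Phi$ is a conjunction of three atoms. Then $\mathcal{L}(\alpha)$ can be computed to any precision for every real algebraic $\alpha$.
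\end{proposition}

\section{Related Works}\label{sec:related}
The closest results on model checking are those of Guan and Yu~\cite{GY} and Xu et al.~\cite{xu}. Jiang et al.~\cite{jiang} give a sampling procedure for repeated reachability in quantum CTMCs. All three concern bounded time. When $Q$ has only real eigenvalues, no threshold function is critical. Conditional decidability over unbounded time then already follows from the theorem of Macintyre and Wilkie on the real exponential field~\cite{MW}. The new content of Theorem~\ref{thm:main} concerns executions that cross a threshold infinitely often.

For a single PEF, the existence of a zero in unbounded time is the Continuous Skolem Problem, studied by Bell et al.~\cite{bell}. Chonev, Ouaknine and Worrell~\cite{COW16} reduce it to the bounded problem in the case of one independent frequency, and in the case of two with simple characteristic roots. In~\cite{COW23} they treat differential equations of order at most eight. From these works we take the use of Baker's theorem on pairs of phases, the semi-algebraic analysis of one frequency, and the factorization argument behind Lemma~\ref{lem:sch}(a),(b).

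Their results cover some single functions that are not tame, so they are not subsumed by ours. However, they do not determine the relative timing of the zeros of several functions, which nested metric formulas require.

In discrete time, Karimov, Ouaknine and Worrell~\cite{KOW} combine the theorems of Baker and Kronecker to check LTL on linear dynamical systems of dimension three. Almagor et al.~\cite{almagor} decide prefix-independent properties of simple linear recurrence sequences. Our strategy of bounding temporal operators by effective recurrence follows this line, which goes back to the theory of almost periodic words~\cite{MSU}. In continuous time, the additional task is to order events that can be arbitrarily close, both to one another and to one another's integer translates.

\section{Conclusion}\label{sec:concl}
Subject to Schanuel's conjecture, CLL model checking remains decidable on tame instances when time bounds are dropped and arbitrary nesting is allowed. On strongly tame instances, the conjecture is used only to evaluate a computable initial segment of the execution.

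We have not settled Problem~\ref{prob:mc} for all CTMCs, and we give no complexity bound. The smallest open case is that of six states, which lies between Corollary~\ref{cor:chains}(c) and Proposition~\ref{prop:hard}. There a leading part with two frequencies can be perturbed by a smaller real term, and our arguments do not cover this.

\appendix
\section{Appendix: Proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem:type}}
\begin{proof}
Let $(F,J)$ and $(F',J')$ have the same type, with marked points $z_a$ and $z'_a$. Then $z_a+r\mapsto z_a'+r$, for $r\in\Z$, is a well-defined increasing bijection between two discrete subsets of $\R$. Linear interpolation extends it to an increasing bijection $\rho$ of $\R$ with
\[
\rho(x+1)=\rho(x)+1,\qquad\rho(J)=J',\qquad \sgn F(x)=\sgn F'(\rho(x))\quad(x\in J).
\]
In particular, $\rho(t+\cT)=\rho(t)+\cT$ whenever $\cT$ has integer endpoints.

Suppose $[t,t+H(\psi)]\subseteq J$. By induction on $\psi$, the formula $\psi$ holds at $t$ for $F$ iff it holds at $\rho(t)$ for $F'$. In the until case, $\rho$ matches the points of $t+\cT$ with those of $\rho(t)+\cT$ in increasing order, and the induction hypothesis applies to both operands at these points. Since $\rho(\min J)=\min J'$, both properties depend only on the type.

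This argument uses only signs, so we may take for $F'$ a tuple of step functions with the prescribed signs. Its marked points can be chosen rational, because they are subject to finitely many rational linear equations and inequalities that have a real solution. Both questions then become first-order sentences over $(\R,+,<,1)$, which are decidable.
\qed
\end{proof}

\subsection{Proof of Lemma~\ref{lem:bounded}}
Let $\beta_1,\dots,\beta_n\in\Alg$ be $\Q$-linearly independent, and put
\[
\mathcal{R}=\Alg[t,e^{\pm\beta_1t},\dots,e^{\pm\beta_nt}].
\]
This ring is isomorphic to $\Alg[t,y_1^{\pm1},\dots,y_n^{\pm1}]$, so it has unique and computable factorization. Call an irreducible element \emph{proper} if it is not an associate of any $t-\gamma$ with $\gamma\in\Alg$.

An irreducible element $P$ never divides its derivative $\dot P$. Indeed, differentiation raises neither the degree in $t$ nor the largest degree in any $y_j$, and it does not lower the smallest degree in any $y_j$. So $\dot P=UP$ would force $U$ to be constant. Then $P=ce^{Ut}$ would be a unit.

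\begin{lemma}\label{lem:sch}
Assume Schanuel's conjecture. Let $z$ and $z'$ be nonzero real zeros of proper irreducible elements $P$ and $P'$, respectively. Then:
\begin{itemize}
\item[(a)] $z$ is transcendental;
\item[(b)] $P$ divides every element of $\mathcal R$ that vanishes at $z$, and so $\dot P(z)\ne0$;
\item[(c)] $z-z'$ is not a nonzero algebraic number.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Write $P=\sum_\lambda p_\lambda(t)e^{\lambda t}$. If $z$ were algebraic, Theorem~\ref{thm:LW} would give $p_\lambda(z)=0$ for all $\lambda$. Then $t-z$ would divide $P$, contrary to properness.

(b) By the conjecture applied to the numbers $\beta_jz$, the field $\Q(z,e^{\beta_1z},\dots,e^{\beta_nz})$ has transcendence degree at least $n$. As $\mathcal R$ has dimension $n+1$, the prime ideal of elements vanishing at $z$ has height at most one. It contains the nonzero prime ideal $(P)$, and hence equals it.

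(c) Suppose that $z'=z+r$ with $0\ne r\in\Alg$. By (a), the $2n$ numbers $\beta_jz,\beta_jz'$ are $\Q$-linearly independent. So $z$ and the exponentials of these numbers generate a field of transcendence degree at least $2n$.

On the other hand, $P(z,y)$ and $P'(z',y)$ are nonzero Laurent polynomials in $y$ over $\Alg(z)$. Thus each of the tuples $(e^{\beta_jz})_j$ and $(e^{\beta_jz'})_j$ has transcendence degree at most $n-1$ over $\Alg(z)$. The total is at most $2n-1$, a contradiction.
\qed
\end{proof}

We now prove Lemma~\ref{lem:bounded}.
\begin{proof}
Take for $\beta_1,\dots,\beta_n$ a $\Z$-basis of the group generated by the exponents in $F$. Factor the nonzero members of $F$ in $\mathcal R$. Let $g$ be the product of their irreducible factors, with one representative from each class of associates.

The complex zeros of $g$ form a set that is symmetric about $\R$, since the members of $F$ are real. By Lemma~\ref{lem:sch}(a),(b), every nonzero real zero of $g$ is simple. The order $m$ of $g$ at $0$ is computable, because all derivatives of $g$ at $0$ are algebraic.

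Search for a finite cover of $[0,H]$ by open discs with rational real centres and rational radii, such that:
\begin{itemize}
\item $g$ has no zero on their boundaries;
\item counting multiplicities, each disc contains at most one zero, or is centred at $0$ and contains exactly $m$ zeros;
\item the discs that contain zeros are pairwise disjoint.
\end{itemize}
Such a cover exists. Its properties can be certified numerically by the argument principle, so the search ends. By symmetry, all zeros in these discs are real. Smaller discs approximate them to any precision.

The argument principle also identifies the irreducible factor that vanishes at each nonzero zero. So each zero is either an explicit algebraic number or is known to be transcendental. For each marked point we know which members of $F$ vanish there, and we obtain all other signs numerically.

It remains to compare $z-z'$ with an integer $r$, where $z$ and $z'$ are distinct zeros or endpoints. If both are algebraic, this is an exact computation. Otherwise $z-z'\ne r$: this is clear if just one is algebraic, and follows from Lemma~\ref{lem:sch}(c) if neither is. So approximation gives the sign.
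\qed
\end{proof}

\subsection{Proof of Lemma~\ref{lem:T1}}
Let $E$ be the ring of real PEFs with real exponents, and let $K$ be its field of fractions. The field $K$ is computable and closed under differentiation. Every element of $E$ is settling, so quantifier elimination gives the following fact.

\begin{quote}
$(*)$ Let $\Theta$ be a first-order formula over the real field, and let $k_1,\dots,k_p\in K$. The truth value of $\Theta(k_1(t),\dots,k_p(t))$ is eventually constant. This value, and a time from which it is taken, are computable.
\end{quote}

\begin{proof}
Let $\cC$ be the set of critical members of $F$. We increase a computable time $T$ finitely often. We begin with one after which the settling members have constant signs.

\emph{Step 1: the zero curves.} Choose an algebraic $\omega>0$ such that all frequencies in $\cC$ lie in $\Z\omega$. Write each $f\in\cC$ as $f(t)=F_f(t,\omega t)$, where $F_f(t,\theta)$ is a real trigonometric polynomial in $\theta$ with coefficients in $E$.

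Divide $F_f$ by the fastest-growing monomial $t^je^{at}$ that occurs in it. As $t\to\infty$, the quotient converges uniformly to a nonzero trigonometric polynomial $G_f(\theta)$ with algebraic coefficients. Let $X$ be the set of real zeros of $\prod_fG_f$. It is finite modulo $2\pi$, and $e^{i\chi}\in\Alg$ for all $\chi\in X$.

Pick $\theta_0\notin X$ with $e^{i\theta_0}\in\Alg$. Parametrize $(\theta_0,\theta_0+2\pi)$ by $y=\tan((\theta-\theta_0-\pi)/2)$. After multiplication by a power of $1+y^2$, each $F_f$ becomes a nonzero polynomial $P_f\in E[y]$. By gcd computations, find monic, square-free, pairwise coprime $R_1,\dots,R_q\in K[y]$ such that each $P_f$ is an element $k_f\in K^\times$ times a product of their powers. Put $R=R_1\cdots R_q$.

Increase $T$ so that, for $t\ge T$, all coefficients are defined, and the functions $k_f$, $F_f(t,\theta_0)$ and the discriminant of $R$ do not vanish. The real roots of $R$ are then smooth functions $y_1(t)<\dots<y_l(t)$, each a root of one fixed $R_k$. They correspond to angles $\theta_1(t)<\dots<\theta_l(t)$ in $(\theta_0,\theta_0+2\pi)$.

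The graphs of the functions $\theta_j+2\pi n$ cut $[T,\infty)\times\R$ into bands. Each $F_f$ has constant sign on each graph and on each band, and $(*)$ computes these signs. If $l=0$, all intervals $[t,t+H+1]$ with $t\ge T$ have the same known type, and we are done. Assume $l\ge1$.

\emph{Step 2: the curves converge and are slow.} By uniform convergence, all limit points of $\theta_j(t)$ lie in the discrete set $X$. By continuity, $\theta_j(t)$ therefore tends to some $\chi_j\in X$. Applying $(*)$ to rational bounds on $y_j(t)$, we can identify $\chi_j$. In the same way, for any rational $\eta>0$, we can ensure that $|\theta_j(t)-\chi_j|<\eta$ for $t\ge T$.

We have $\theta_j'=2y_j'/(1+y_j^2)$, where $y_j'$ is the value of $-\partial_tR/\partial_yR$ at $y_j$. So $(*)$ applies to the statement $|\theta_j'(t)|<\omega$. If this statement were eventually false, $\theta_j$ would be unbounded. We can therefore ensure that it holds for $t\ge T$.

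\emph{Step 3: the type is eventually constant.} Each function $\omega t-\theta_j(t)$ is now strictly increasing. For all $n$ beyond a computable bound, it takes the value $2\pi n$ at exactly one time $z_{n,j}$. From the first of these times on, they are all the zeros of members of $\cC$, and they are ordered lexicographically by $(n,j)$. The signs of $F$ at $z_{n,j}$ and on the following gap depend only on $j$. Moreover,
\[
\theta_0+2\pi n<\omega z_{n,j}<\theta_0+2\pi(n+1),\qquad
\Bigl|z_{n,j}-\frac{\chi_j+2\pi n}{\omega}\Bigr|<\frac\eta\omega .
\]

Choose an integer $m\ge 2+H\omega/2\pi$, and put $J_n=[z_{n,1},z_{n+m,1}]$. Consider the finitely many numbers
\[
\Delta=(\chi_j-\chi_{j'}+2\pi k)/\omega,\qquad|k|\le m .
\]
Since $e^{i\omega\Delta}\in\Alg$, Theorem~\ref{thm:LW} shows that none of them is a nonzero integer. Choose $\eta$ so that $2\eta/\omega$ is less than their distance from $\Z\setminus\{0\}$.

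For marked points $z,z'$ of $J_n$ and an integer $r\ne0$, the sign of $z-z'-r$ is then that of the corresponding $\Delta-r$. For $r=0$, it is given by the lexicographic order. Hence all $J_n$, with $n$ beyond a computable bound, have the same computable type.

After a last increase of $T$, every $[t,t+H]$ with $t\ge T$ lies in one of these $J_n$. Every interval of length $2\pi(m+2)/\omega$ beyond $T$ contains one of them. This gives a catalogue with a single type.
\qed
\end{proof}

\subsection{Proof of Lemma~\ref{lem:T2}}
\begin{proof}
Let $\cC$ be the set of critical members of $F$. By Lemma~\ref{lem:T1}, we may assume $\cC\ne\emptyset$. Let $\mathcal G$ consist of $\cC$ and the sinusoidal residuals. Below, ``large'' means beyond a computable bound. In particular, the settling members of $F$ and the settling residuals have known constant signs at large times.

\emph{Step 1: actual and nominal zeros.} Write each $g\in\mathcal G$ as
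\[
g(t)=A_ge^{a_gt}\bigl(\sin(\omega_gt-\chi_g)+\varepsilon_g(t)\bigr),\qquad A_g,\omega_g>0,\quad e^{i\chi_g}\in\Alg .
\]
All exponents of $\varepsilon_g$ have negative real part. So we can compute $\delta>0$ such that $|\varepsilon_g(t)|$ and $|\varepsilon_g'(t)|$ are at most $e^{-\delta t}$ for large $t$. Call $\xi_{g,n}=(\chi_g+n\pi)/\omega_g$ the \emph{nominal zeros} of $g$.

Once $|\varepsilon_g|<1/2$ and $|\varepsilon_g'|<\omega_g/2$, all zeros of $g$ lie within $\pi/(6\omega_g)$ of a nominal zero. On each such neighbourhood, the expression in parentheses is strictly monotone and changes sign. Hence, for large $n$, there is exactly one zero $z_{g,n}$ near $\xi_{g,n}$, and
\begin{equation}\label{eq:near}
|z_{g,n}-\xi_{g,n}|=O(e^{-\delta\xi_{g,n}}),\qquad \sgn g=(-1)^n\ \text{ on }(z_{g,n},z_{g,n+1}).
\end{equation}
The implied constant is computable.

\emph{Step 2: coordinates on a torus.} Choose $b\in\R^q$ with algebraic, $\Q$-linearly independent coordinates, and vectors $M_g\in\Z^q$ with $\omega_g=M_g\cdot b$. On the box $D=(-1,7)^q$, define the affine functions
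\[
x_{g,n}(\theta)=(\chi_g+n\pi-M_g\cdot\theta)/\omega_g .
\]
Every $t$ admits a representation $tb=\theta+2\pi k$ with $\theta\in D$ and $k\in\Z^q$. For any such representation,
\[
\xi_{g,\,n+2M_g\cdot k}=t+x_{g,n}(\theta).
\]
For $\nu=(g,n)$, write $Z_\nu=z_{g,\,n+2M_g\cdot k}$ for the corresponding actual zero. The index is shifted by an even number, so $g$ has sign $(-1)^n$ just after $Z_\nu$.

Choose $N$ such that $x_{f,-N}<-1$ and $x_{f,N}>H+1$ on $D$ for all $f\in\cC$. Then choose $N'$ such that $x_{h,-N'}<x_{f,n}<x_{h,N'}$ on $D$ for all sinusoidal residuals $h$, all $f\in\cC$ and all $|n|\le N$. Let $\mathcal N$ consist of the pairs $(f,n)$ with $|n|\le N$ and the pairs $(h,n)$ with $|n|\le N'$.

Fix an integer $W$ with $|x_\nu|\le W-1$ on $D$ for all $\nu\in\mathcal N$. For large $t$, each $Z_\nu$ is within $1$ of $t+x_\nu(\theta)$, and so within $W$ of $t$. Only comparisons with integers $|r|\le2W$ are therefore in doubt. Consider the finitely many affine forms
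\[
\ell=x_\nu-x_{\nu'}-r,\qquad\nu,\nu'\in\mathcal N,\quad r\in\Z,\quad|r|\le2W .
\]

A \emph{cell} is a nonempty subset of $D$ obtained by prescribing a nonzero sign for each nonconstant form. Cells are open and convex. The linear coefficients of the forms are algebraic. Their constant terms are linear combinations of $1$, $\pi$ and the $\chi_g$, with real algebraic coefficients. As $i\pi$ and the $i\chi_g$ are logarithms of algebraic numbers, Theorem~\ref{thm:baker} computes the sign of any such combination.

Fourier--Motzkin elimination needs only these sign tests, so we can list the cells. By search, we can also find a rational cube inside each cell.

\emph{Step 3: separation.} Let $\nu=(g,n)$ and $\nu'=(g',n')$. With $m=n+2M_g\cdot k$ and $m'=n'+2M_{g'}\cdot k$, we have
\[
i\ell(\theta)=-ir+\frac{1}{\omega_g}\,i\chi_g-\frac1{\omega_{g'}}\,i\chi_{g'}+\Bigl(\frac m{\omega_g}-\frac{m'}{\omega_{g'}}\Bigr)i\pi .
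\]
The logarithms are fixed. The coefficients lie in a fixed number field, and their heights are polynomially bounded in $t$ because $m,m'=O(t)$. By Theorem~\ref{thm:baker}, there is a computable $C$ such that one of two cases holds for large $t$.
\begin{itemize}
\item $|\ell(\theta)|>t^{-C}$. By~\eqref{eq:near}, $Z_\nu-Z_{\nu'}-r$ then has the sign of $\ell(\theta)$.
\item $\ell(\theta)=0$ and $r=0$. We call this a \emph{tie}. The leading parts of $g$ and $g'$ share a positive zero, so they are proportional by (T2). Thus $\omega_g=\omega_{g'}$ and $M_g=M_{g'}$, and $\ell$ vanishes identically.
\end{itemize}
In particular, no nonconstant form vanishes at $\theta$. So $\theta$ lies in a cell, and this cell determines all comparisons other than ties.

\emph{Step 4: breaking ties.} Consider a tie between $\nu=(f,n)$ and $\nu'=(g,n')$, where $f,g\in\cC$ and $|n|,|n'|\le N$. Let $h=g-\kappa f$ be the residual. Both $Z_\nu$ and $Z_{\nu'}$ lie within $\pi/(6\omega_g)$ of the same nominal zero, and $f(Z_\nu)=0$. Therefore
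\[
\sgn(Z_\nu-Z_{\nu'})=(-1)^{n'}\sgn g(Z_\nu)=(-1)^{n'}\sgn h(Z_\nu).
\]

If $h$ is settling, the last sign is known. Otherwise $h$ is sinusoidal and $a_h<a_f$. Then $h^\sharp$ is not proportional to $f^\sharp$, so $\nu$ is not tied with any pair $(h,j)$. By Step 3 and the choice of $N'$, the cell determines an index $j$ with $Z_{(h,j)}<Z_\nu<Z_{(h,j+1)}$. By~\eqref{eq:near}, $\sgn h(Z_\nu)=(-1)^j$.

\emph{Step 5: the catalogue.} For large $t$, put
\[
J=\Bigl[\max_{f\in\cC}Z_{(f,-N)},\ \min_{f\in\cC}Z_{(f,N)}\Bigr].
\]
Then $[t,t+H]\subseteq J\subseteq[t-W,t+W]$. All marked points of $J$ are among the $Z_{(f,n)}$ with $f\in\cC$ and $|n|\le N$. By Steps 3 and 4 and~\eqref{eq:near}, the type of $J$ can be computed from the cell of $\theta$.

Let $\cY$ be the set of types obtained from all cells. Theorem~\ref{thm:kron} gives $L_0$ such that, in every time interval of length $L_0$, the point $tb$ visits the chosen cube of every cell modulo $2\pi\Z^q$. Thus $\cY$, a large $T$, and any integer $L\ge L_0+2W$ form an $H$-catalogue.
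\qed
\end{proof}

\subsection{Proof of Lemma~\ref{lem:T3}}
We view the execution as a line on a two-dimensional torus. We show that a window in which $\psi$ occurs can be moved sideways, across a strip of computable width, without changing its type.

\begin{proof}
Put $H=H(\psi)$. Let $T_0\ge0$ be an integer from which the settling members of $F(\psi)$ have constant signs.

Choose $b=(b_1,b_2)$ with real algebraic, $\Q$-linearly independent coordinates such that all frequencies in $\cC(\psi)$ lie in $\Z b_1+\Z b_2$. Put $b^\perp=(-b_2,b_1)$. Each $f\in\cC(\psi)$ has the form $e^{a_ft}G_f(tb)$. Here $G_f(\theta)$ is a Laurent polynomial in $e^{i\theta_1},e^{i\theta_2}$ over $\Alg$, and it is real on $\R^2$.

Let $G=\prod_fG_f$, and let $P_1,\dots,P_l$ be its pairwise non-associate irreducible factors. Write $\dot P_j$ for the derivative of $P_j$ in direction $b$.

\emph{Step 1: the exceptional points.} Let $\Sigma$ be the set of $\theta\in\R^2$ that satisfy one of the systems
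\begin{align*}
&P_j(\theta)=P_k(\theta)=0 &&(j\ne k),\\
&P_j(\theta)=\dot P_j(\theta)=0,\\
&P_j(\theta)=P_k(\theta+rb)=0&&(j,k\text{ arbitrary},\ r=1,\dots,H+1).
\end{align*}
In each system, the two Laurent polynomials are coprime over $\mathbb C$. This is clear for the first. For the second it follows from $P_j\nmid\dot P_j$. In the third, both are irreducible. If they were associates, the ratio of two coefficients would show that $e^{ir\,m\cdot b}\in\Alg$ for some nonzero $m\in\Z^2$, contrary to Theorem~\ref{thm:LW}.

Hence $\Sigma$ is finite modulo $2\pi\Z^2$. For $\sigma\in\Sigma$, the numbers $e^{i\sigma_1},e^{i\sigma_2}$ are algebraic over $\Q(e^{ib_1},e^{ib_2})$. By Lemma~\ref{lem:sch}, applied with $\beta_j=ib_j$, we have
\begin{equation}\label{eq:avoid}
tb\notin\Sigma\qquad\text{for all }t>0 .
\end{equation}

\emph{Step 2: their sideways separation.} By Theorem~\ref{thm:LW}, we can test a finite sum $\sum c_je^{\alpha_j}$ with $c_j,\alpha_j\in\Alg$ for zero. So we can compute its sign when it is real. By quantifier elimination, we can decide first-order sentences over the real field that have such real sums as parameters.

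The finitely many points $(e^{i\sigma_1},e^{i\sigma_2})$, $\sigma\in\Sigma$, form a set defined with such parameters. We can therefore count them, define each of them, and approximate them. Given $\sigma,\sigma'\in\Sigma$ and a real algebraic $x$, we can also decide whether $\sigma'-\sigma=xb$. Equality modulo $2\pi\Z^2$ is such a sentence, and approximation then determines the lattice vector.

Write $\sigma'-\sigma=xb+wb^\perp$ with $x,w\in\R$. We claim that $w=0$ implies $x\in\Alg$. If $x$ is transcendental, the numbers $ib_1,ib_2,ib_1x,ib_2x$ are $\Q$-linearly independent. By Schanuel's conjecture,
\[
\Q(x,e^{ib_1},e^{ib_2},e^{ib_1x},e^{ib_2x})
\]
then has transcendence degree at least four. But if $w=0$, the last two generators are algebraic over $\Q(e^{ib_1},e^{ib_2})$, so the degree is at most three. This proves the claim.

Thus we can decide whether $w=0$: we approximate $w$, and in parallel search for an algebraic $x$ with $\sigma'-\sigma=xb$. Only finitely many differences $\sigma'-\sigma$ lie in a bounded region. So we can compute a rational $\eta\in(0,1)$ such that, for all $\sigma,\sigma'\in\Sigma$,
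\begin{equation}\label{eq:sep}
\sigma'-\sigma=xb+wb^\perp,\quad|x|\le H+1\quad\Longrightarrow\quad w=0\ \text{ or }\ |w|\ge\eta .
\end{equation}

\emph{Step 3: zero-free endpoints.} The function $\Gamma(\theta)=\prod_{r=0}^{H+1}G(\theta+rb)$ is a nonzero trigonometric polynomial. Lines of direction $b$ are dense modulo $2\pi\Z^2$. So, by analyticity, $\Gamma$ does not vanish identically on any segment of that direction. Hence
\[
\min_\theta\ \max_{-1\le x\le0}|\Gamma(\theta+xb)|
\]
is a positive computable real number. Using a Lipschitz bound for $\Gamma$, decrease $\eta$ so that for every $\theta$ there is $x_0\in[-1,0]$ with
\begin{equation}\label{eq:ends}
G(\theta+(x_0+r)b+wb^\perp)\ne0\qquad(r=0,\dots,H+1,\ \ |w|\le\eta).
\end{equation}

\emph{Step 4: moving a window.} Put $T=T_0+2$, and suppose that $\psi$ holds at some $t\ge T$. Take $x_0$ as in~\eqref{eq:ends} for $\theta=tb$, and put $J=[x_0,x_0+H+1]\supseteq[0,H]$.

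Let $F_w$ be the tuple obtained from $F(\psi)$ as follows. Each critical $f$ is replaced by $x\mapsto G_f(tb+wb^\perp+xb)$, and each settling function by its eventual sign. Then $\psi$ occurs in $J$ for $F_0$.

Call $w$ \emph{bad} if the segment $tb+wb^\perp+Jb$ meets $\Sigma$. By~\eqref{eq:avoid}, $0$ is not bad. By~\eqref{eq:sep}, distinct bad values are at least $\eta$ apart. So there is an open interval $I\subseteq(-\eta,\eta)$, of length at least $\eta$, that contains $0$ and no bad value.

We show that the type of $(F_w,J)$ is locally constant for $w\in I$. Consider a zero of $G$ on the segment with parameter $w$. It is interior to the segment by~\eqref{eq:ends}. Exactly one $P_j$ vanishes there, and $\dot P_j$ does not.

The conjugate $\overline{P_j}$ is also an irreducible factor of $G$, and it vanishes at the same point. So it is an associate of $P_j$, say $\overline{P_j}=ce^{im\cdot\theta}P_j$ with $|c|=1$ and $m\in\Z^2$. It follows that $p=c^{1/2}e^{im\cdot\theta/2}P_j$ is real. Near our point, each $G_f$ is a power of $p$ times a real analytic function without zeros, and $p$ has nonzero derivative in direction $b$.

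By the implicit function theorem, the zero persists uniquely as $w$ varies, moves continuously, and keeps its local signs. By compactness, no other zeros appear for nearby $w$. Two zeros never differ by a nonzero integer, by the third system defining $\Sigma$. No zero differs from an endpoint of $J$ by an integer, by~\eqref{eq:ends}.

The type is therefore locally constant, and hence constant on $I$. By Lemma~\ref{lem:type}, for every $w\in I$ the formula $\psi$ holds for $F_w$ at some point of $[x_0,x_0+1]\subseteq[-1,1]$.

\emph{Step 5: returning to the strip.} Apply Theorem~\ref{thm:kron} with accuracy below $\eta|b|/2$. This gives an integer $L_0$ that does not depend on $t$.

Let $u\ge T$, and let $w_1$ be the midpoint of $I$. For some $t_1\in[u+2,u+2+L_0]$, the point $t_1b$ is closer than $\eta|b|/2$ to $tb+w_1b^\perp$ modulo $2\pi\Z^2$. Changing $t_1$ by less than $1/2$, we obtain $t'$ with
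\[
t'b\equiv tb+wb^\perp\pmod{2\pi\Z^2}\qquad\text{for some }w\in I .
\]
On $t'+J$, the tuple $F(\psi)$ has the signs that $F_w$ has on $J$. So $\psi$ holds somewhere in $[t'-1,t'+1]\subseteq[u,u+L_0+4]$. Hence $(T,L_0+4)$ is a recurrence pair.
\qed
\end{proof}

\subsection{Proof of Corollary~\ref{cor:chains}}
\begin{proof}
In case (a), every set of critical threshold functions satisfies (T1).

In case (b), consider a nonzero real algebraic linear combination of threshold functions. If its leading part has a non-real exponent, separation makes the function sinusoidal. Otherwise it is settling. This gives the first two clauses of (T2).

If two sinusoidal leading parts share a positive zero, their frequencies are commensurable by Theorem~\ref{thm:GS}. By separation, they have the same exponents. The common zero then forces their phases to agree modulo $\pi$, so they are proportional. Hence (T2) holds.

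In case (c), we may assume that (a) fails. Then the eigenvalues are $0,\lambda,\bar\lambda,\lambda',\bar\lambda'$, all simple, with $\im\lambda'/\im\lambda$ irrational. If $\re\lambda\ne\re\lambda'$, then (b) holds. Otherwise (T3) holds, because a critical threshold function has no constant term.

For the density statement we may assume $d\ge3$, since smaller chains have real spectra. Regard the $k=d(d-1)$ off-diagonal entries of $Q$ as indeterminates, and put $p(x)=\det(xI-Q)/x$. The matrix $\hat A$ in the proof of Lemma~\ref{lem:embed}, with $A$ a companion matrix, shows that every monic rational polynomial of degree $d-1$ is a specialization of $p$. One of them has Galois group $S_{d-1}$, and therefore so does $p$.

We use the quantitative Hilbert irreducibility theorem~\cite{cohen}. It says that specialization preserves the Galois group at all but $O(N^{k-1/2}\log N)$ integer points of $[-N,N]^k$.

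Let $Q$ be a rate matrix for which the group is $S_{d-1}$, and let $\lambda_1,\dots,\lambda_{d-1}$ be the distinct roots of $p$. Suppose $\sum_jc_j\lambda_j=0$ with $c_j\in\Q$. Applying a transposition gives $(c_j-c_{j'})(\lambda_j-\lambda_{j'})=0$, so all $c_j$ are equal. Since $\sum_j\lambda_j=\operatorname{tr}Q<0$, they are all zero.

The nonzero eigenvalues are thus simple and $\Q$-linearly independent. Any failure of separation would give a nontrivial rational relation among them, so (b) holds.
\qed
\end{proof}

\subsection{Proof of Lemma~\ref{lem:embed}}
\begin{proof}
The map $\iota(v)=(v,-\sum_jv_j)$ identifies $\R^{d-1}$ with the zero-sum hyperplane of $\R^d$. Define $\hat A$ by $\hat A\iota(v)=\iota(Av)$ and $\hat A\mathbf1=0$. Its columns sum to zero.

For a large integer $\gamma$, the matrix $Q=\hat A+\gamma(\mathbf1\mathbf1^{\top}-dI)$ is a rate matrix. It satisfies $Q\mathbf1=0$, and it acts as $\hat A-d\gamma I$ on the hyperplane. Take $\mu=\mathbf1/d+\varepsilon\,\iota(v(0))$, with $\varepsilon$ small enough for $\mu$ to be nonnegative.
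\qed
\end{proof}

\subsection{Proof of Proposition~\ref{prop:hard}}
\begin{proof}
We may assume that $\alpha$ is positive and irrational. Put $\omega=1/(2\alpha)$, and let $c>0$ be rational. The span of
\[
\sin\omega t,\quad\cos\omega t,\quad\sin t,\quad\cos t,\quad t\sin t,\quad t\cos t
\]
has dimension six and is closed under differentiation. The functions
\[
v_1=\sin\omega t,\qquad v_2=t\sin t-c\cos t,\qquad v_3=t\sin t+c\cos t,
\]
together with $\cos\omega t$, $\sin t$ and $t\cos t$, form a basis of it. Apply Lemma~\ref{lem:embed} to this basis, and let
\[
\Phi=\pair{s_1}{[1/7,1/7]}\land\pair{s_2}{[0,1/7)}\land\pair{s_3}{(1/7,1]} .
\]

Then $\Phi$ holds exactly at the times $t=2\pi\alpha m$, with $m\ge0$ an integer, at which $|t\sin t|<c\cos t$. Equivalently,
\[
\|m\alpha\|<1/4\qquad\text{and}\qquad 2\pi\alpha m\tan(2\pi\|m\alpha\|)<c .
\]
Now $\tan x\ge x$ on $[0,\pi/2)$, and $\tan x\sim x$ as $x\to0$. So $\Box\Diamond\Phi$ holds if $4\pi^2\alpha\mathcal L(\alpha)<c$, and it fails if $4\pi^2\alpha\mathcal L(\alpha)>c$. Since $0\le\mathcal L(\alpha)\le1$, bisection on $c$ approximates $\mathcal L(\alpha)$ to any precision.
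\qed
\end{proof}

\end{document}
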